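\documentclass{article}

\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\avg}[1]{\langle #1\rangle}

\title{The Price of a Stable BAR Nash Equilibrium:\\ Fines, Safety and Throughput in Blockchain Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reynouard, Laraki and Gorelkina combine fines with trap blocks to make honest block verification a globally stable BAR Nash Equilibrium (BARNE). We determine how far the fines can be lowered in the repeated, synchronous version of their game, with $n\ge4$ patient agents of whom at most $t<n/2$ are Byzantine. For every fine level, every tolerated error probability and every set of fault counts at which equilibrium is required, we bound the throughput of all protocols, including mediated ones. We then construct a protocol that attains the bound as the discount factor tends to one. Let $c$ be the cost of a check and $r>c$ the endorsement reward. Under global stability and perfect safety, the optimal throughput without fines is $\exp(-\Theta(ct^2/(rn)))$, and the least fine allowing full throughput is $ct/n$ per round. If an error probability $\eta$ per round is tolerated, the optimum without fines is at least $\eta^{2c/r}$ for every $n$.
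\end{abstract}

\section{Introduction}

A blockchain is safe only if its validators check the blocks they endorse. Checking is costly and invisible, so a selfish validator is tempted to leave it to the others. This is the Verifier's dilemma \cite{Luu}. It is hardest in a population of Byzantine, Altruistic and Rational (BAR) agents \cite{BAR}, because a protocol built to withstand a faulty validator tends not to react to a lazy one.

Reynouard, Laraki and Gorelkina \cite{RLG} introduced the BAR Nash Equilibrium (BARNE) to study this problem. In a BARNE, each rational agent maximises its worst-case payoff against the Byzantine agents. The equilibrium is locally stable if it survives small changes in the numbers of agents of each type, and globally stable if it holds for all numbers up to given bounds. They show that honesty is not stable in the standard quorum protocol. It becomes locally stable once endorsing an invalid block is fined, and globally stable once deliberately invalid \emph{trap} blocks are added, as in \cite{Truebit}. Their fines are heavy: the expected fine per round on a blind endorser exceeds the whole endorsement reward.\footnote{In their notation, the condition is $p_{prop}L_e>r_e+c_c$. We write $r$, $c$ and $t$ for their $r_e$, $c_c$ and $\bar f$.}

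We ask how much of this fine is needed. The question matters when deposits are small, and when validators are rewarded only by the use of a working chain, from which nobody can be excluded. It also tests a tension pointed out in \cite{RLG}. Without fines, an agent works only if it can affect the outcome, and such an agent looks like a Single Point Of Failure (SPOF).

We keep the payoffs of \cite{RLG} and let the designer change the rest of the protocol. The answer is an exact trade-off. An agent need not have any influence on \emph{safety}, provided it has some influence on \emph{speed}. However, a free rider among $f$ Byzantine agents looks like one more Byzantine agent. At each $f$ where equilibrium is required, the next fault must therefore slow the chain enough to make up for the missing fine. These slowdowns compound, and we compute their least possible total.

Previous solutions rely on individual payments or on a known number of faults. The fine-free equilibrium of \cite{ABPT} makes agents pivotal for safety, and \cite{RLG} shows that it is unstable. The mechanism of \cite{ZCZ} uses peer-prediction payments. The recent protocol of \cite{WYF} uses slashing, with agents who believe that the number of faults is maximal. Bahrani, Neuder and Weinberg \cite{BNW} quantify the value of slashing in a one-shot procurement problem, where work is observable and incentives are required only in the absence of faults. We know of no earlier bound on the throughput cost of stability.

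Several of our ideas have precedents. Collective punishment goes back to \cite{Holmstrom,GreenPorter}. The closest argument to our bound is that of Sugaya and Wolitzky \cite{SW}: a rational player can imitate one more bad type, which destroys cooperation in large anonymous populations with a smooth prior. Lemma~\ref{lem:mimic} is a worst-case form of that idea. Our protocol borrows traps from \cite{Truebit,RLG}, player elimination from \cite{HMP}, and sampled checkers with escalation of disputes from \cite{ELVES}. What is new is the exact frontier, and a protocol on it that is an exact max-min equilibrium at all the required fault counts simultaneously.

\paragraph{Our contributions}

First, we characterise the price of stability in the repeated synchronous game with at most $t<n/2$ faults:
\begin{itemize}
\item We bound the throughput of every protocol in terms of its fines, its error probability and the fault counts at which it is a BARNE. The bound holds for every discount factor (Theorem~\ref{thm:bound}).
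\item We give a symmetric protocol that comes within any $\varepsilon>0$ of the bound when agents are patient enough (Theorem~\ref{thm:protocol}). Thus the bound is tight for both local and global stability.
\end{itemize}

\noindent Second, we deduce which amendments of \cite{RLG} are needed for global stability with patient agents:
\begin{itemize}
\item With perfect safety and no fines, constant throughput is possible if and only if $t=O(\sqrt{nr/c})$. The least fine allowing full throughput is $ct/n$ per round, compared with more than $r+c$ in the stationary protocol of \cite{RLG} (Corollary~\ref{cor:perfect}).
\item This square-root barrier disappears if a small error probability is tolerated (Corollary~\ref{cor:error}).
\item A perfectly safe protocol without fines needs both traps and memory to have positive throughput (Proposition~\ref{prop:traps}).
\end{itemize}

\section{Repeated Model and Throughput Bound}

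\subsection{Model Primitives}

There is a set $N$ of $n\ge4$ agents and a fault bound $t$ with $1\le t<n/2$. A check costs $c$, endorsing an accepted block earns $r$, and an accepted invalid block costs everyone $L$. We assume $0<c<r\le L$ and write $\gamma=c/r$.

A \emph{protocol} consists of a prescribed strategy $\tau_i$ for each agent and a trusted \emph{coordinator}. The coordinator may randomise, remember the past and talk to agents privately.\footnote{A powerful coordinator only strengthens the bound. It covers the quorum rules of \cite{RLG} and the role assignments of \cite{ABPT}. We take message sets to be finite and fines to be bounded.} Each round $s=0,1,2,\dots$ runs as follows.
\begin{enumerate}
\item After an exchange of messages, the coordinator names a proposer. The proposer chooses to publish a valid block, an invalid block, or nothing.
\item Messages are exchanged in finitely many synchronous steps. At any step, any agent may endorse the block. Any agent may also check it, unobserved, and so learn whether it is valid. Without a check, the two kinds of block look the same to everyone but the proposer, including the coordinator.
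\item The coordinator accepts or rejects the block.
\item The protocol may now have the validity revealed for free. The coordinator charges each agent $i$ a fine $\phi_i\ge0$.
\end{enumerate}
The payoff of agent $i$ in a round is that of \cite[Equation (1)]{RLG}, less the fine:
\[
u_i=\one_{\text{accepted}}\,(r\,\one_{i\text{ endorsed}}-L\,\one_{\text{invalid}})-c\,\one_{i\text{ checked}}-\phi_i .
\]
Withholding a reward from a particular agent thus counts as a fine.

The discount factor is $\beta\in[0,1)$. For a quantity $Z$ that takes the value $Z_s$ in round $s$, its \emph{rate} is $\avg{Z}=(1-\beta)\sum_s\beta^s\,\E Z_s$. Agent $i$'s utility is $U_i=\avg{u_i}$.

\subsection{Stability, safety, fines and throughput}

An \emph{$f$-attack} is a pair $(F,b)$, where $F$ is a set of $f$ Byzantine agents and $b$ is their strategy profile. Agents whose strategy is not specified follow $\tau$.

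\begin{definition}
The protocol is a \textbf{BARNE at $f$} if, for every $F$ of size $f$, every $i\notin F$ and every strategy $\sigma$ of $i$,
\[
\inf_b U_i(\sigma,b)\le\inf_b U_i(\tau_i,b).
\]
For $S\subseteq\{0,\dots,t\}$, it is \textbf{$S$-stable} if it is a BARNE at every $f\in S$.
\end{definition}

This is the equilibrium of \cite{RLG} applied to the prescribed strategy. The number of rational agents plays no role, since they act like the altruistic ones \cite[Lemma 1]{RLG}. Local stability corresponds to an interval $S$, and \emph{global stability} to $S=\{0,\dots,t\}$.

\begin{definition}
Let $\eta\in[0,1)$ and $\lambda\ge0$.
\begin{enumerate}
\item The protocol is \textbf{$\eta$-safe} if, in every attack by at most $t$ agents and in every round, an invalid block is accepted with probability at most $\eta$. It is \textbf{perfectly safe} if $\eta=0$.
\item It has \textbf{fine level $\lambda$} if each agent $i$ has a free-riding strategy, which never checks and endorses every block, such that $\avg{\phi_i}\le\lambda$ whenever fewer than $t$ other agents deviate.
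\item The \textbf{throughput} of an attack is $X=\avg{\one_{\mathrm{accepted}}(1-\frac Lr\one_{\mathrm{invalid}})}$. We write $X_f$ for its infimum over all $f$-attacks.
\end{enumerate}
\end{definition}

Under perfect safety, $X$ is simply the rate at which valid blocks are accepted. In an $\eta$-safe protocol it lies below that rate by at most $\eta L/r$. The fine level limits only the average fine, so rare large fines are allowed.

\subsection{The Frontier}

Fix $S$, $\eta$ and $\lambda$. For $0\le f\le t$ and an integer $k\ge0$, let
\[
\psi_f(k)=\prod_{j=0}^{k}\frac{t-f-j}{n-f-j}\quad\text{if }k<t-f,\qquad\psi_f(k)=0\quad\text{otherwise},
\]
and interpolate linearly between integers. This is the probability that a proposer and $k$ checkers all belong to a random set of $t-f$ agents out of $n-f$. For real $x\le1$, put
\[
k_f(x)=\min\{k\ge0:\ x\,\psi_f(k)\le\eta\},\qquad
\Phi_f(x)=x\Big(1-\gamma\,\frac{k_f(x)}{n-f}\Big).
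\]
Here $k_f(x)\in[0,t-f]$ will be the number of checks per block needed to run safely at throughput $x$. Then $r\Phi_f(x)$ is an agent's payoff when those checks are shared equally.

\begin{definition}
The \textbf{frontier} $\theta_0,\dots,\theta_t$ is given by $\theta_0=1$ and
\[
\pi_f=\min_{j\le f}\Phi_j(\theta_j),\qquad
\theta_{f+1}=\begin{cases}\min\{\theta_f,\ \pi_f+\lambda/r\}&\text{if }f\in S,\\ \theta_f&\text{otherwise.}\end{cases}
\]
\end{definition}

Under global stability we have $\theta_f\le\pi_{f-1}+\lambda/r$ for $f\ge1$, so the recursion reduces to
\begin{equation}\label{eq:global}
\theta_{f+1}=\min\{\theta_f,\ \Phi_f(\theta_f)+\lambda/r\}.
\end{equation}

\begin{lemma}\label{lem:shape}
The function $\psi_f$ is convex and non-increasing. The functions $x\mapsto xk_f(x)$ and $\Phi_f$ are continuous and non-decreasing. For $x\ge0$ we have $(1-\gamma t/n)x\le\Phi_f(x)\le x$.
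\end{lemma}

\begin{proof}
For an integer $k<t-f$,
\[
\psi_f(k)-\psi_f(k+1)=\psi_f(k)\,\frac{n-t}{n-f-k-1}>0.
\]
The next difference is this one multiplied by $\frac{t-f-k-1}{n-f-k-2}\in[0,1]$, and the differences vanish from $k=t-f$ on. This proves the first claim.

The function $w(x)=xk_f(x)$ vanishes for $x\le0$. It is non-decreasing because $k_f$ is. For $0\le x<x'$, let $k=\big(xk_f(x)+(x'-x)(t-f)\big)/x'$. Convexity and $\psi_f(t-f)=0$ give $x'\psi_f(k)\le x\psi_f(k_f(x))\le\eta$. Hence $k_f(x')\le k$, that is, $w(x')-w(x)\le(t-f)(x'-x)$. The remaining claims follow from $\frac{t-f}{n-f}\le\frac tn<\frac12$.
\end{proof}

In particular, $\theta_f$ and $\pi_f$ are positive and non-increasing in $f$, and
\begin{equation}\label{eq:pi}
(1-\gamma t/n)\,\theta_f\le\pi_f\le\Phi_f(\theta_f).
\end{equation}

\subsection{No Protocol Beats the Frontier}

\begin{theorem}\label{thm:bound}
For every $\beta\in[0,1)$, an $\eta$-safe and $S$-stable protocol with fine level $\lambda$ satisfies $X_f\le\theta_f$ for all $f\le t$.
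\end{theorem}

The proof has two steps. Safety forces some agent to work, and that agent could instead become one more fault.

\begin{lemma}\label{lem:work}
Consider an $\eta$-safe protocol and an $f$-attack $(F,b)$ with $f\le t$ and throughput $X$. Some agent $i\notin F$ checks at rate at least $Xk_f(X)/(n-f)$, and therefore has $U_i\le r\Phi_f(X)$.
\end{lemma}

\begin{proof}
In this attack, let $A_s$ be the event that a valid block is accepted in round $s$. Let $K_s$ be the number of agents outside $F$ who check in that round.

Fix $s$ and a set $E\subseteq N\setminus F$ of size $t-f$. Define a $t$-attack in which the members of $F\cup E$ act as before, with two changes in round $s$. A member about to publish a valid block publishes an invalid one, and carries on as if it were valid. A member who checks carries on as if the answer were ``valid''.

Run the two attacks with the same random choices. Suppose that in the first run $A_s$ occurs, and that the proposer and all checkers of round $s$ lie in $F\cup E$. Then the two runs have the same messages and endorsements up to the decision of round $s$. So the second run accepts an invalid block, and the event we supposed has probability at most $\eta$.

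Now choose $E$ uniformly at random, independently of the first run. The proposer and checkers include at most $K_s+1$ agents outside $F$, and these all lie in $E$ with probability at least $\psi_f(K_s)$. Hence $\E[\one_{A_s}\psi_f(K_s)]\le\eta$ for every $s$, so $\avg{\one_A\psi_f(K)}\le\eta$.

Let $x=\avg{\one_A}$. If $x>0$, Jensen's inequality gives $x\,\psi_f(\avg{\one_AK}/x)\le\eta$. Thus $\avg K\ge xk_f(x)$, which also holds if $x=0$. Since $L\ge r$ we have $X\le x$, and Lemma~\ref{lem:shape} gives $\avg K\ge Xk_f(X)$. One of the $n-f$ agents outside $F$ does at least an equal share of these checks. Its payoff before checking costs is at most $rX$.
\end{proof}

\begin{lemma}\label{lem:mimic}
If an $\eta$-safe protocol with fine level $\lambda$ is a BARNE at $f<t$, then $X_{f+1}\le\Phi_j(X_j)+\lambda/r$ for every $j\le f$.
\end{lemma}

\begin{proof}
Take a $j$-attack with throughput $X$, and let $i$ be the agent given by Lemma~\ref{lem:work}. Add $f-j$ agents other than $i$ to the Byzantine set and let them follow $\tau$. This gives an $f$-attack $(F,b)$ with the same run, so $U_i(\tau_i,b)\le r\Phi_j(X)$.

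Let $\sigma$ be the free-riding strategy of $i$. For any profile $b'$ of $F$, the pair $(b',\sigma)$ is an attack by the $f+1$ agents of $F\cup\{i\}$. In it, $i$ earns $r$ times the throughput, less its fines. Therefore
\[
rX_{f+1}-\lambda\le\inf_{b'}U_i(\sigma,b')\le\inf_{b'}U_i(\tau_i,b')\le r\Phi_j(X).
\]
Let $X$ tend to $X_j$ and use the continuity of $\Phi_j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bound}]
Clearly $X_0\le1$. Suppose that $f<t$ and $X_j\le\theta_j$ for all $j\le f$. A Byzantine agent may follow $\tau$, so $X_{f+1}\le X_f\le\theta_f$. If $f\in S$, Lemma~\ref{lem:mimic} and the monotonicity of each $\Phi_j$ also give $X_{f+1}\le\pi_f+\lambda/r$.
\end{proof}

\section{Replacing Fines with Slowdowns}

We now show that the frontier can be reached, and then evaluate it. Appendix~\ref{app:protocol} contains the equilibrium analysis and Appendix~\ref{app:frontier} the computations.

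\subsection{The Slowdown Protocol}

\subsubsection{The prescribed strategy}

The protocol keeps a public list $D$ of agents seen to misbehave. It also counts the number $e$ of rounds in which somebody was convicted. Initially $D=\emptyset$ and $e=0$, and $e\le|D|$ always holds. Listed agents are given no duties and their messages are ignored, but they are still paid for their endorsements. Algorithm~\ref{alg} describes a round. Its parameters are a trap rate $\xi$, mean committee sizes $m_d$ and activity rates $a(d,e)$.

\begin{algorithm}[ht]
\caption{One round of the slowdown protocol}\label{alg}
\begin{enumerate}
\item \textbf{Roll call.} Unlisted agents announce themselves, and those who do not are listed. Every listed agent pays $\lambda$. Let $d=|D|$. If $d>t$, the round ends.
\item \textbf{Proposal.} A proposer is drawn uniformly among the unlisted agents. It privately draws a \emph{ticket}, which reads ``invalid'' with probability $\xi$ and ``valid'' otherwise. It publishes a block of the kind shown on the ticket.
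\item \textbf{Slowdown.} With probability $a(d,e)$ the round is \emph{active}. Otherwise it ends.
\item \textbf{Committee.} A size $K\in\{\lfloor m_d\rfloor,\lceil m_d\rceil\}$ with mean $m_d$ is drawn, and then $K$ of the other unlisted agents, uniformly. They check the block and simultaneously report its validity. The proposer then opens its ticket.
\item \textbf{Decision.} The first case that applies is used.
\begin{enumerate}
\item The block or the ticket is missing. The proposer is convicted.
\item Every committee member reported what the ticket reads. If it reads ``valid'', all agents endorse the block and it is accepted. No block is accepted in any other way.
\item Otherwise an \emph{inquiry} is held. Every unlisted agent checks the block, unless it already knows the answer, and votes on its validity. The verdict is ``valid'' if more than half of them vote so, and ``invalid'' otherwise. Anyone whose ticket, report or vote is missing or contradicts the verdict is convicted.
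\end{enumerate}
\item \textbf{Update.} Convicted agents are listed. If there are any, $e$ increases by one.
\end{enumerate}
\end{algorithm}

The coordinator does very little here. The protocol uses broadcast, fresh public coins, simultaneous reports, and a private lottery whose result can be proved but not biased. We treat these as ideal, as \cite{RLG} does for its shared seed, simultaneous endorsements and trap rights. Everything else is a public computation.

\subsubsection{Calibration}

Fix $0<\varepsilon\le\theta_t$ and let $\xi=\varepsilon/(20t)$. For $0\le e\le d\le t$, define
\begin{align*}
m_d&=\max\Big\{\xi,\ \frac{n-d}{\gamma}\Big(1-\frac{\pi_d}{\theta_d}\Big)\Big\},
&\rho_d&=1-\xi-\frac{\gamma m_d}{n-d},\\
v(d,e)&=\pi_d-\xi(4d-e+2),
&a(d,e)&=v(d,e)/\rho_d .
\end{align*}
Put $a(t+1,e)=0$. When all unlisted agents follow the protocol, each of them expects $r\rho_d$ from an active round, and hence $rv(d,e)$ from a round.

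\begin{theorem}\label{thm:protocol}
Let $0<\varepsilon\le\theta_t$ and $1-\beta\le r\varepsilon^2/(1600\,Lt^2)$. The slowdown protocol is $\eta$-safe and $S$-stable, has fine level $\lambda$, and satisfies $X_f\ge\theta_f-\varepsilon$ for all $f\le t$. When at most $t$ agents deviate, the others are never fined.
\end{theorem}

The delicate point is the max-min criterion. Suppose the worst case for an agent involved lies and inquiries. The agent might then anticipate them and gain by skipping a check. The counter $e$ rules this out: a conviction slows the chain slightly less than an absence does. For a patient agent this lasting difference outweighs the one-off damage of a lie. So the worst case is that all Byzantine agents fall silent at once. Against silence, an agent who skips a check risks being listed, and the resulting slowdown and fine cost it more than the work it saves.

When $\eta=0$, no $t$ agents can get an invalid block accepted. At $f<t$, therefore, nobody is a SPOF for safety.

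\subsection{When are fines needed?}

By Theorems~\ref{thm:bound} and~\ref{thm:protocol}, $\theta_t$ is the best throughput that can be guaranteed against $t$ faults as $\beta\to1$. In the asymptotic statements below, this limit is taken first, for each $n$. We write $y_j=\frac{t-j}{n-j}$.

\begin{corollary}\label{cor:perfect}
Let $\eta=0$.
\begin{enumerate}
\item If $\lambda=0$ and $S=\{f_1,\dots,f_2\}$ with $f_1\le f_2<t$, then
\[
\theta_t=(1-\gamma y_0)\prod_{j=f_1+1}^{f_2}(1-\gamma y_j).
\]
\item Under global stability with $\lambda=0$, we have $\theta_f=\prod_{j<f}(1-\gamma y_j)$ and
\[
\exp\Big(-\frac{2\gamma\,t(t+1)}{n}\Big)\le\theta_t\le\exp\Big(-\frac{\gamma\,t(t+1)}{2n}\Big).
\]
\item Under global stability, $\theta_t=1$ if and only if $\lambda\ge ct/n$. If $n\to\infty$ and $t/n\to\alpha>0$ with $c,r,\lambda$ fixed, then $\theta_t\to\min\{1,\lambda/(\alpha c)\}$.
\end{enumerate}
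\end{corollary}

Without fines, each fault count covered by the equilibrium costs one factor. Stability on a short interval is thus cheap, while global stability against a constant fraction of faults makes throughput exponentially small in $n$. In that regime, fines buy throughput in direct proportion until it is full.

The picture changes if rare errors are allowed, because committees can then be small.

\begin{corollary}\label{cor:error}
Under global stability with $\lambda=0$ and $\eta>0$, we have $\theta_t\ge\eta^{2\gamma}$. Moreover, fix $\gamma$ and let $n\to\infty$, $t/n\to\alpha>0$ and $\eta\to0$ with $\ln(1/\eta)=o(n)$. Then
\[
\theta_t=\eta^{\,1-\exp(-\gamma I(\alpha))+o(1)},\qquad
I(\alpha)=\int_0^\alpha\frac{dy}{(1-y)\ln(1/y)} .
\]
\end{corollary}

\begin{example}
Take $r=100c$, $n=100\,000$ and $t=33\,333$, and require global stability. With perfect safety and no fines, every protocol has $X_t<e^{-55}$. A fine of $c/3$ per round raises the frontier to $1$, whereas the stationary protocol of \cite{RLG} asks for more than $101c$. Alternatively, tolerating an error probability of $2^{-40}$ per round raises the frontier above $0.57$ with no fine at all.
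\end{example}

\subsection{On the need for traps and memory}

Our protocol keeps the traps of \cite{RLG} and gives up stationarity. Both choices are forced when safety is perfect and there are no fines. Call a protocol \emph{stationary} if neither the coordinator nor $\tau$ uses anything from earlier rounds. The following extends to all protocols an observation that \cite{RLG} makes about the quorum protocol.

\begin{proposition}\label{prop:traps}
Consider a perfectly safe protocol that never fines and is a BARNE at $0$. Let $p$ be the rate of invalid proposals when everyone follows it. Then
\[
X_0\le\frac nt\cdot\frac{r+c}{c}\cdot\frac{\beta p}{1-\beta}.
\]
If the protocol is stationary, then $X_0=0$.
\end{proposition}

\begin{proof}
Let $p_s$ be the probability of an invalid proposal in round $s$, and $q_s$ the probability that a given agent $i$ checks in that round. Let $i$ deviate in round $s$ only, by skipping its check and acting as if the answer were ``valid''. Play is unchanged unless the block is invalid.

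By safety, neither run ever accepts an invalid block. So $i$ gains $cq_s$ in round $s$, and its later payoffs lie in $[-c,r]$ in both runs. Equilibrium gives
\[
(1-\beta)\beta^s\,cq_s\le\beta^{s+1}(r+c)\,p_s .
\]
Summing over $s$ shows that $i$ checks at rate at most $\frac{r+c}{c}\cdot\frac{\beta p}{1-\beta}$. In a stationary protocol later rounds are unaffected, so this rate is zero. By Lemma~\ref{lem:work}, some agent checks at rate at least $X_0t/n$, since $k_0(x)=t$ for $x>0$ when $\eta=0$.
\end{proof}

\section{Conclusion}

For patient agents, the fines of \cite{RLG} can be lowered to $ct/n$ per round with perfect safety and a vanishing loss of throughput, and no further. Below that level the designer must give up speed or safety, and the frontier says exactly how much.

The construction has limits that the bound does not share. The patience it requires grows with $t$, $L/r$ and $1/\varepsilon$, and we have not optimised it. It treats a temporary absence as a permanent fault. It is a BARNE, so we make no claim about coalitions, about uniqueness of the equilibrium, or about incentives re-evaluated in the middle of an inquiry. The exact frontier for a fixed discount factor remains open.

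\appendix

\section{BARNE of the slowdown protocol}\label{app:protocol}

We prove Theorem~\ref{thm:protocol}. After checking the parameters, we bound the damage the Byzantine agents can do. We then compare the worst-case payoff of honesty with that of any deviation.

\subsection{Parameters}

The hypothesis reads $1-\beta\le r\xi^2/(4L)$. It implies $\beta\ge3/4$, and hence
\begin{equation}\label{eq:patience}
(1-\beta)\,\frac{3L}{\xi}\le\beta r\xi .
\end{equation}

Let $0\le e\le d\le t$. By \eqref{eq:pi} and $\xi\le1/20$,
\[
k_d(\theta_d)\le m_d<\frac{n-d}{2},\qquad
\frac13\le\rho_d\le1,\qquad
\pi_d-2\xi\le\theta_d\rho_d\le\pi_d .
\]
Since $n\ge4$ and $n>2t$, we have $n-d\ge3$. So $\lceil m_d\rceil\le n-d-1$ and the committee can be drawn. Also $\pi_d\ge\theta_t/2\ge10t\xi$, so $v(d,e)\ge\xi$. Dividing $v(d,e)$ by $\rho_d$ gives
\begin{equation}\label{eq:a}
\theta_d-3\xi(4d+2)\le a(d,e)\le\theta_d-\xi(4d-e).
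\end{equation}
In particular $a(d,e)\in(0,1]$. Finally,
\begin{equation}\label{eq:gap}
a(d+1,e')-\lambda/r\le v(d,e)-\xi\qquad\text{for }d\in S,\ e'\in\{e,e+1\}.
\end{equation}
For $d<t$, this follows from \eqref{eq:a} and $\theta_{d+1}\le\pi_d+\lambda/r$, which bound the left side by $\pi_d-\xi(4d-e+3)$. For $d=t$, the left side is at most $0$.

\subsection{Safety and throughput}

Fix a set $F$ of $f\le t$ Byzantine agents with any strategies, and let the others follow the protocol. They form a strict majority in every inquiry, so every verdict is correct. By induction $D\subseteq F$, and only members of $F$ are fined. An inquiry always convicts somebody: either the verdict contradicts the ticket, or it convicts the member whose report caused the inquiry.

Probabilities and expectations about a single round are conditional on the history up to the end of its roll call, when the state is $(d,e)$. We imagine that the committee is drawn even if it is not used. Let $q$ be the probability of a conviction in the round, and $q'$ the probability that an invalid block is accepted.

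\begin{lemma}\label{lem:damage}
We have $q'\le\eta$ and $q'\le2q/\xi$.
\end{lemma}

\begin{proof}
An invalid block is accepted only if the round is active and the proposer and the whole committee are Byzantine. Given $K$, these agents form a uniform set of $K+1$ out of the $n-d$ unlisted agents, of whom at most $t-d$ are Byzantine. Since $\psi_d$ is linear between integers,
\[
q'\le a(d,e)\,\E\psi_d(K)=a(d,e)\,\psi_d(m_d)\le\theta_d\,\psi_d(k_d(\theta_d))\le\eta .
\]

Let $B$ be the event that the round is active, the ticket reads ``valid'' and the block is invalid. Then $q'\le\Pr(B)$. The committee is drawn after $B$ is decided. It is non-empty with probability at least $\xi$, and in that case it contains an agent outside $F$ with probability at least $1/2$. On $B$ that agent reports ``invalid'', and a conviction follows. Hence $q\ge\xi\Pr(B)/2$.
\end{proof}

So the protocol is $\eta$-safe. It has fine level $\lambda$ because nobody ever pays more than $\lambda$ in a round.

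An active round with a ``valid'' ticket and no conviction accepts its block. By \eqref{eq:a}, Lemma~\ref{lem:damage} and $\theta_d\ge\theta_f$, the expected contribution of a round to the throughput is at least
\[
(1-\xi)a(d,e)-q-\frac Lr\,q'\ \ge\ \theta_f-(12t+7)\xi-\frac{3L}{r\xi}\,q .
\]
At most $t$ rounds contain a conviction, so $\avg q\le(1-\beta)t$. With \eqref{eq:patience}, this gives
\[
X_f\ge\theta_f-(12t+7)\xi-t\xi\ge\theta_f-\varepsilon .
\]

\subsection{Worst-case payoffs}

Fix $i\notin F$. The next two lemmas apply from the start of any round at which $D\subseteq F$ and the counter is $e$, with utilities computed from that round on.

Both compare $u_i$ with the payoff that the round's draws would give if nobody misbehaved after the roll call:
\[
\tilde u=r\,\one_{\text{active, ticket reads ``valid''}}-c\,\one_{\text{active, }i\text{ in the committee}} .
\]
An unlisted agent is in the committee with probability $m_d/(n-d)$. Hence $\E\tilde u=r\,a(d,e)\rho_d=rv(d,e)$.

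\begin{lemma}\label{lem:guarantee}
By following the protocol, $i$ obtains at least $rv(f,e)$ against every Byzantine profile.
\end{lemma}

\begin{proof}
Let $P_s=rv(f,e_s)$, where $e_s$ is the counter at the start of round $s$. In a round without a conviction, $u_i$ equals $\tilde u$, less $L$ if an invalid block is accepted. In a round with a conviction, $u_i\ge-c\ge\tilde u-2r$. Since $d\le f$ and $v$ decreases in $d$, Lemma~\ref{lem:damage} gives
\[
\E u_i\ge rv(d,e_s)-2rq-Lq'\ge P_s-\frac{3L}{\xi}\,q .
\]
A conviction raises the counter, so $\E P_{s+1}=P_s+r\xi q$. By \eqref{eq:patience},
\[
(1-\beta)\,\E u_i+\beta\,\E P_{s+1}\ge P_s .
\]
Number the rounds from $0$, multiply by $\beta^s$, take expectations and sum. As $P$ is bounded, the sum telescopes to $U_i\ge P_0$.
\end{proof}

\begin{lemma}\label{lem:deviation}
If $f\in S$ and the Byzantine agents stay silent, no strategy gives $i$ more than $rv(f,e)$.
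\end{lemma}

\begin{proof}
All of $F$ is listed after the first roll call. There remain $n-f\ge3$ agents, and all but $i$ follow the protocol. So verdicts are correct and only $i$ can still be listed. The state is $(f,e)$ until that happens, and $(f+1,e)$ or $(f+1,e+1)$ for ever after.

Write $v=v(f,e)$. Let $P_s=rv$ if $i$ is unlisted at the start of round $s$, and $P_s=r(v-\xi)$ otherwise. We claim that in every round
\begin{equation}\label{eq:super}
(1-\beta)\,\E u_i+\beta\,\E P_{s+1}\le P_s .
\end{equation}

Suppose first that $i$ is listed after the roll call, and that the state is $(f+1,e')$. Then $\E u_i\le r\,a(f+1,e')-\lambda\le r(v-\xi)$ by \eqref{eq:gap}. Also $P_{s+1}=r(v-\xi)\le P_s$, so \eqref{eq:super} holds.

Suppose now that $i$ is still unlisted. Let $C$ be the event that the round is active, $i$ is in the committee, and $i$ has not checked when reports are due. A block can be accepted only in an active round with a ``valid'' ticket. So $u_i\le\tilde u+c\one_C$, whatever $i$ does as proposer, member or voter.

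On $C$ the proposer follows the protocol, and everything $i$ has seen is independent of the ticket. Its report is therefore missing or wrong with probability at least $\min\{\xi,1-\xi\}=\xi$, and it is then convicted. If $q$ is the probability that $i$ is convicted in this round, we get $\Pr(C)\le q/\xi$. Thus
\[
\E u_i\le rv+\frac c\xi\,q,\qquad\E P_{s+1}=rv-r\xi q .
\]
Since $c\le3L$, inequality \eqref{eq:super} follows from \eqref{eq:patience}. Telescoping as before gives $U_i\le rv$.
\end{proof}

For $f\in S$ and any strategy $\sigma$ of $i$, the two lemmas give
\[
\inf_bU_i(\sigma,b)\le rv(f,0)\le\inf_bU_i(\tau_i,b).
\]
So the protocol is $S$-stable, which completes the proof of Theorem~\ref{thm:protocol}.

\section{Computing the frontier}\label{app:frontier}

We use that $y_j$ decreases from $y_0=t/n<1/2$ to $y_t=0$, and that
\begin{equation}\label{eq:exp}
e^{-2z}\le4^{-z}\le1-z\le e^{-z}\qquad\text{for }0\le z\le1/2 .
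\end{equation}

\subsection{With perfect safety}

\begin{proof}[Proof of Corollary~\ref{cor:perfect}]
For $\eta=0$ and $x>0$ we have $k_f(x)=t-f$, so $\Phi_f(x)=x(1-\gamma y_f)$.

(1) We have $\theta_j=1$ for $j\le f_1$, so $\theta_{f_1+1}=\pi_{f_1}=1-\gamma y_0$. For $f_1<f\le f_2$, the equality $\theta_f=\pi_{f-1}$ gives $\theta_{f+1}=\pi_f=\theta_f(1-\gamma y_f)$. The sequence is constant afterwards.

(2) The product follows from \eqref{eq:global}. The bounds follow from \eqref{eq:exp} and $\frac{t(t+1)}{2n}\le\sum_{j<t}y_j\le\frac{t(t+1)}{n}$.

(3) If $\lambda<ct/n$, then $\theta_t\le\theta_1<1$. In general let $x=\min\{1,\lambda n/(ct)\}$. If $\theta_f\ge x$, then
\[
\theta_f(1-\gamma y_f)+\lambda/r\ge x(1-\gamma t/n)+\lambda/r\ge x .
\]
By \eqref{eq:global} and induction, $\theta_t\ge x$. This proves the threshold and the lower half of the limit.

For the upper half, fix $J<t$. For $f<J$ we have $\theta_{f+1}\le(1-\gamma y_J)\theta_f+\lambda/r$. Hence
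\[
\theta_t\le\theta_J\le(1-\gamma y_J)^J+\frac{\lambda}{c\,y_J}.
\]
Let $n\to\infty$, so that $y_J\to\alpha$, and then let $J\to\infty$. Together with $\theta_t\le1$ this gives the limit.
\end{proof}

\subsection{With a tolerated error}

\begin{proof}[Proof of Corollary~\ref{cor:error}]
Put $\ell_f=\ln(\theta_f/\eta)$, $\kappa_f=k_f(\theta_f)$ and $z_f=\gamma\kappa_f/(n-f)\le1/2$. By \eqref{eq:global},
\[
\ell_{f+1}=\ell_f+\ln(1-z_f).
\]
Let $h(y)=1/\ln(1/y)$ with $h(0)=0$. This function is increasing and uniformly continuous on $[0,1/2]$.

Suppose that $f<t$ and $\ell_f>0$. For integers $k$ we have $\psi_f(k)\le y_f^{k+1}$, which is at most $e^{-\ell_f}$ when $k=\lfloor\ell_fh(y_f)\rfloor$. Therefore
\begin{equation}\label{eq:kup}
\kappa_f\le\ell_f\,h(y_f)\le\ell_f/\ln2 .
\end{equation}
By \eqref{eq:exp}, $\ell_{f+1}\ge\ell_f-2\gamma\ell_f/(n-f)>0$. Since $\ell_0>0$, all the $\ell_f$ are positive. Summing, and using $\ell_f\le\ell_0$ and $\sum_{f<t}\frac1{n-f}\le1$, gives $\ell_t-\ell_0\ge-2\gamma\ell_0$. That is, $\theta_t\ge\eta^{2\gamma}$.

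For the limit we need a matching lower bound on $\kappa_f$. Let $M=1+\ell_0/\ln2=o(n)$, so that $k=\lceil\kappa_f\rceil\le M$. Let $y'=\max\{0,\ y_f-2M/n\}$. If $y'>0$, then $k<t-f$ and each factor of $\psi_f(k)$ is at least $y'$. Thus $e^{-\ell_f}\ge\psi_f(k)\ge(y')^{k+1}$, and so
\[
\kappa_f\ge\ell_f\,h(y')-2 .
\]
This also holds if $y'=0$. Since $\ell_0\to\infty$, combining it with \eqref{eq:kup} gives $\kappa_f=\ell_fh(y_f)+o(\ell_0)$, uniformly in $f$. As $z_f=O(\ell_0/n)=o(1)$, it follows that
\[
\ell_{f+1}=\ell_f\Big(1-\frac{\gamma\,h(y_f)}{n-f}\Big)+o(\ell_0/n),
\]
again uniformly. The factors lie in $[0,1]$ and are $1-O(1/n)$. The errors therefore add up to $o(\ell_0)$, and
\[
\frac{\ell_t}{\ell_0}=\exp\Big(-\gamma\sum_{f<t}\frac{h(y_f)}{n-f}\Big)+o(1).
\]
Finally, $\frac1{n-f}=\frac{y_f-y_{f+1}}{1-y_{f+1}}$. The points $y_f$ divide $[0,t/n]$ with mesh $O(1/n)$, so the sum tends to $I(\alpha)$. The claim follows from $\ln\theta_t=\ell_t-\ell_0$.
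\end{proof}

\end{document}
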